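# Sharp error bounds for randomly projected trust region subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust region subproblem in $n$ variables can be shrunk by multiplying its data by a random $d\times n$ matrix. We ask how accurately any method can recover the original optimal value from the shrunken data, and we find the exact answer when $d/n\to\gamma\in(0,1)$. Suppose that the quadratic part of the model has spectrum in $[-\ell,L]$, that the feasible set contains a ball of fixed radius, and that the number of linear constraints is subexponential. Then the smallest error that can be guaranteed with high probability is
$$\tfrac12\min\Big\{\ell,\ (L+\ell)\,\tfrac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big\}.$$
In particular, convex models lose nothing. We also show that the best approximation factor for the largest eigenvalue of a projected positive semidefinite matrix is $\frac12(1+1/\sqrt\gamma)$, and that a closed formula attains it.

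## 1 Introduction

A trust region (TR) method minimizes a function by repeatedly minimizing a quadratic model of it over a small ball. When the variables are subject to linear inequalities, each step solves, after scaling, a *TR subproblem* $\mathcal T=(Q,c,A,b)$:
$$\operatorname{val}(\mathcal T)=\min\{x^\top Qx+c^\top x \mid Ax\le b,\ \|x\|\le 1\}.\tag{1}$$
Here $Q\in\mathbb R^{n\times n}$ is symmetric and may be indefinite, $A\in\mathbb R^{m\times n}$ has unit rows, and $\|\cdot\|$ is the Euclidean norm. The problem is polynomially solvable for fixed $m$ and NP-hard in general [11].

For large $n$, Vu, Poirion, D'Ambrosio and Liberti [23] proposed drawing a Gaussian matrix $P\in\mathbb R^{d\times n}$ and solving the subproblem with data $(PQP^\top,Pc,AP^\top,b)$ instead. Their error bounds involve the nuclear norm of $Q$ and the *fullness* of the feasible set, which is the largest radius of a ball inside it. The approach was developed further in [5, 8].

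### 1.1 The question…

These works analyse particular smaller problems. They leave open how much the projected data
$$(P,\ PQP^\top,\ Pc,\ AP^\top,\ b)\tag{2}$$
reveal about $\operatorname{val}(\mathcal T)$. We include $P$ because the user has drawn it, so its scaling is immaterial.

Solving the smaller problem can be a poor use of (2). Take $c=0$, no linear constraints, a unit vector $z$, and $d/n\to\gamma<1/2$. Both $Q=I$ and $Q=I-2zz^\top$ then have positive definite projections with high probability. Both projected values are $0$, whereas the true values are $0$ and $-1$. We would like to know which errors of this kind are unavoidable.

The closest results concern eigenvalues. Improving on [1], Swartworth and Woodruff [21] recover the spectrum of $Q$ from $PQP^\top$ with error $O(\|Q\|_F/\sqrt d)$, which is optimal up to a constant [18]. If we know only that the spectral norm $\|Q\|_2$ is at most one, this error is $O(\sqrt{n/d})$, no better than the trivial bound. For the spectral norm of a general matrix, the best approximation factor from $d^2$ linear measurements has order $\sqrt{n/d}$ [16]. When $d$ is proportional to $n$, the whole question lies in the constants that these results leave unspecified. They also do not treat linear terms or constraints.

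### 1.2 …and its answer

Fix $\ell,L\in[0,1]$, $r\in(0,1]$ and $\gamma\in(0,1)$. Let $n\to\infty$ with $d/n\to\gamma$ and $\log(m+1)=o(n)$. Let $\mathfrak C_n$ be the class of subproblems (1) with
$$-\ell I\preceq Q\preceq LI,\qquad \|c\|\le1,\qquad \text{fullness at least } r.$$
Put
$$\rho=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\qquad \kappa=\frac1{1-\rho}=\frac12\Big(1+\frac1{\sqrt\gamma}\Big),\qquad e^*=\frac12\min\{\ell,\ \rho(L+\ell)\}.$$
"With high probability" means with probability tending to one, uniformly over the instances considered.

We prove that every error above $e^*$ can be guaranteed with high probability from (2) (Theorem 2.6). No error below $e^*$ can be guaranteed, whatever the distribution of $P$ (Theorem 2.8). This has three consequences.

- The threshold does not depend on $m$ or $r$. The linear term and the constraints add nothing to the worst-case error, although some bound on the fullness is needed.
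- For convex models ($\ell=0$), the value can be recovered up to $o(1)$, however small $\gamma$ is.
- For the class $\|Q\|_2\le1$, the error is $\min\{1/2,\rho\}$. It stays at $1/2$ until $d=n/9$ and then decreases. Just below $d=n/2$ it is about $0.17$, while any function of the projected optimal value still errs by $1/2$ in the example above.

For the largest eigenvalue of a positive semidefinite matrix, the corresponding optimal factor is $\kappa$ (Theorems 2.4 and 2.8).

The proof shows that (2) determines everything relevant to (1) except one number, the least curvature in directions almost parallel to all the constraint hyperplanes. This number is visible when it lies far enough below the bulk of the spectrum, and the Kantorovich inequality says how far is enough.

Several ingredients come from earlier work. Lemma 2.2 is a version of the resolvent equivalence of LeJeune et al. [15]; we prove the uniform form that we need. Without constraints, Lemma 2.3 is a case of the outlier transition of [3, 4], and inverting the outlier map is a known way to estimate spikes [2]. Weak spikes are known to be undetectable in the classical spiked models [13, 19], and our truncated second moment argument follows the conditioning method of [20]. The convex case has a statistical analogue in [14], where the value of a least squares problem is estimated from too few samples to find its solution. To our knowledge, the optimal constants $e^*$ and $\kappa$ and the treatment of linear constraints are new.

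## 2 Estimating optimal values from projected data

Until Section 2.4, $P$ has independent $\mathcal N(0,1)$ entries. The matrix $U=P^\top(PP^\top)^{-1/2}$ is then uniformly distributed among $n\times d$ matrices with orthonormal columns. We write $Q-t$ for $Q-tI$, put $a_0=c$, and let $a_1,\dots,a_m$ be the rows of $A$. Define
$$\bar Q=U^\top QU,\qquad R(t)=U(\bar Q-t)^{-1}U^\top ,$$
and, for integers $k\ge1$,
$$\lambda_k=\min_{\|x\|=1}\big(x^\top Qx+k\|Ax\|_\infty\big),\qquad \bar\lambda_k=\min_{\|x\|=1,\ x\in\operatorname{Im}U}\big(x^\top Qx+k\|Ax\|_\infty\big).$$
If $m=0$, the penalty is zero. The data (2) determine $a_i^\top R(t)a_j$, $\operatorname{tr}R(t)$ and $\bar\lambda_k$.

We use two standard facts.

**Concentration** [17]. If $F(U)$ is $K$-Lipschitz in the Frobenius norm, then $\operatorname{Prob}[|F-\mathbb EF|>\eta]\le2e^{-C_0n\eta^2/K^2}$ for a universal $C_0>0$. In particular, this applies to $\bar\lambda_k$ with $K=k+2$.

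**Gordon's escape theorem** [9]. Let $T_n$ be closed subsets of the unit sphere and let $g\sim\mathcal N(0,I/n)$. If $\limsup_n\mathbb E\sup_{x\in T_n}g^\top x<\sqrt{1-\gamma}$, then $\operatorname{Im}U$ misses $T_n$ with probability tending to one.

### 2.1 Spectral approximation results

We obtain uniform statements by arguing along sequences of instances, usually suppressing the index $n$. Call a sequence *regular* if the empirical eigenvalue distribution of $Q$ converges weakly to some $\mu$, and $\lambda_k$ and $\mathbb E\bar\lambda_k$ converge for every $k$. Every sequence has a regular subsequence. For a regular sequence, let
$$\beta=\min\operatorname{supp}\mu,\qquad \lambda_*=\sup_k\lim_n\lambda_k,\qquad \bar\lambda_*=\sup_k\lim_n\mathbb E\bar\lambda_k,$$
and for $\theta<\beta$ let
$$G(\theta)=\int\frac{d\mu(\lambda)}{\lambda-\theta},\qquad \psi(\theta)=\theta+\frac{1-\gamma}{G(\theta)}.$$
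Since $\beta-\theta\le1/G(\theta)\le L-\theta$, we have
$$\psi(\theta)>\theta,\qquad |\psi(\theta)-\gamma\theta|\le1-\gamma.\tag{3}$$

The three lemmas of this subsection concern a regular sequence. The first explains where $\rho$ comes from.

**Lemma 2.1.** *For $\theta<\beta$ and $y=(\beta-\theta)/(L-\theta)$,*
$$\psi'(\theta)\ge1-(1-\gamma)\frac{(1+y)^2}{4y}.$$
*The right side is strictly increasing in $y\in(0,1]$ and vanishes at $y=\rho$. Hence $\psi'>0$ on $(-\infty,\theta_\mu)$, where $\theta_\mu=(\beta-\rho L)/(1-\rho)\le\beta$.*

*Proof.* For $\lambda\sim\mu$, the variable $X=1/(\lambda-\theta)$ lies between $x_0=1/(L-\theta)$ and $x_1=1/(\beta-\theta)$, and $x_0/x_1=y$. This gives the Kantorovich inequality
$$\mathbb EX^2\le(x_0+x_1)\mathbb EX-x_0x_1\le\frac{(x_0+x_1)^2}{4x_0x_1}(\mathbb EX)^2 .$$
Now use $\psi'(\theta)=1-(1-\gamma)\mathbb EX^2/(\mathbb EX)^2$ and $(1+\rho)^2/(4\rho)=1/(1-\gamma)$. ∎

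The next lemma compares the original and projected resolvents on $J=[-3,-2]$, an interval far from the spectrum.

**Lemma 2.2.** *For $t\in J$ there is a unique $\omega(t)<t$ with $\psi(\omega(t))=t$, and $\omega$ is continuous. Let $\mathcal A$ be a deterministic set of $e^{o(n)}$ vectors of bounded norm. Then, in probability,*
$$\sup_{t\in J}\max_{a,a'\in\mathcal A}\big|a^\top R(t)a'-a^\top(Q-\omega(t))^{-1}a'\big|\to0,\qquad \sup_{t\in J}\Big|\frac{\operatorname{tr}R(t)}n-\frac{1-\gamma}{t-\omega(t)}\Big|\to0 .$$

*Proof.* The equation $\psi(t-s)=t$ is equivalent to
$$\int\frac{\lambda-t}{\lambda-t+s}\,d\mu(\lambda)=\gamma.\tag{4}$$
The left side decreases strictly from $1$ to $0$ as $s$ runs over $[0,\infty)$. So (4) has a unique root $s=t-\omega(t)$, continuous in $t$. Since $R(t)$ is $1$-Lipschitz on $J$, it suffices to prove convergence for fixed $t$.

By rotation invariance, assume that $D=Q-t$ is diagonal, with entries $D_i\in[1,4]$. Let $p_i$ be the columns of $P$, and put $B=PDP^\top$ and $B_i=B-D_ip_ip_i^\top$. Then $R(t)=P^\top B^{-1}P$, and the Sherman–Morrison formula gives
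$$R_{ii}=\frac{\xi_i}{1+D_i\xi_i},\qquad \xi_i=p_i^\top B_i^{-1}p_i .$$

The usual bound on the least singular value of a Gaussian matrix [22] gives $\max_i\|B_i^{-1}\|_2=O(1/n)$ with probability tending to one. Since $p_i$ is independent of $B_i$, the Hanson–Wright inequality [22] gives $\max_i|\xi_i-\operatorname{tr}B_i^{-1}|\to0$ in probability. By interlacing, $|\operatorname{tr}B_i^{-1}-\operatorname{tr}B^{-1}|\le\|B_i^{-1}\|_2$. Thus, with $\hat s=1/\operatorname{tr}B^{-1}$,
$$\max_i\big|R_{ii}-(D_i+\hat s)^{-1}\big|\to0\quad\text{in probability}.$$
As $\sum_iD_iR_{ii}=d$, comparison with (4) shows that $\hat s\to t-\omega(t)$ in probability.

The off-diagonal entries of $R(t)$ have mean zero, because we may change the sign of a column of $P$. Also $0\preceq R(t)\preceq I$. Therefore $\|\mathbb ER(t)-(Q-\omega(t))^{-1}\|_2\to0$. Each $a^\top R(t)a'$ is $O(1)$-Lipschitz in $U$, so concentration and a union bound prove the first claim. The second follows by averaging the diagonal entries, since $G(\omega(t))=(1-\gamma)/(t-\omega(t))$. ∎

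Since $\psi\circ\omega$ is the identity, $\omega(J)$ is a nondegenerate interval. By (3), it lies in $(-\infty,-1/\gamma)$.

We now relate the unknown curvature $\lambda_*$ to its observable counterpart $\bar\lambda_*$.

**Lemma 2.3.**

(i) *We have $-\ell\le\lambda_*\le\beta$. There are unit vectors $z=z_n$ with $\|Az\|_\infty\to0$ and $z^\top Qz\le\lambda_*+o(1)$.*

(ii) *For every $\theta<\lambda_*$ we have $\bar\lambda_*\ge\psi(\theta)$.*

(iii) *If $\lambda_*<\theta_\mu$, then $\bar\lambda_*\le\psi(\lambda_*)$.*

*Proof.* (i) The lower bound is clear. For $\eta>0$, the eigenvectors with eigenvalues below $\beta+\eta$ span a space of dimension proportional to $n$. A uniformly random unit vector $x$ in this space has $\mathbb E\|Ax\|_\infty=O(\sqrt{\log(m+2)/n})\to0$. Hence $\lim_n\lambda_k\le\beta+\eta$ for every $k$. For $z$, take a minimizer defining $\lambda_{k_n}$, where $k_n\to\infty$ slowly enough that $\lambda_{k_n}\le\lambda_*+o(1)$.

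For the other two parts, let $Q_0$ be obtained from $Q$ by raising every eigenvalue below $\beta$ to $\beta$. Put $\Delta=Q_0-Q\succeq0$. Then $\operatorname{tr}\Delta^2=o(n)$, and $Q_0$ also has limiting distribution $\mu$.

(ii) Choose $j$ with $\lim_n\lambda_j>\theta$. For large $n$,
$$y^\top(Q-\theta)y+j\|y\|\,\|Ay\|_\infty\ge0\qquad\text{for all }y\in\mathbb R^n.\tag{5}$$
Fix $t\in(\theta,\psi(\theta))$ and consider
$$T=\{x:\ \|x\|=1,\ x^\top Qx+k\|Ax\|_\infty\le t\}.$$
We show that $\operatorname{Im}U$ misses $T$ when $k$ is large, and we may assume that $T$ is nonempty. Its points satisfy $x^\top(Q-\theta)x\le t-\theta$ and $\|Ax\|_\infty\le(|t|+1)/k$.

Let $g\sim\mathcal N(0,I/n)$ and $h=(Q_0-\theta)^{-1}g$, so that $(Q-\theta)h=g-\Delta h$. Then
$$\mathbb E\|h\|^2=O(1),\quad \mathbb E\|\Delta h\|^2\to0,\quad \mathbb E\|Ah\|_\infty^2\to0,\quad \mathbb E\,h^\top(Q-\theta)h\to G(\theta).$$
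Apply (5) to $y=x-sh$, where $x\in T$ and $s=\sqrt{(t-\theta)/G(\theta)}$. Expanding the quadratic form gives
$$2s\,\mathbb E\sup_{x\in T}g^\top x\le t-\theta+s^2G(\theta)+C/k+o(1),$$
with $C$ independent of $k$ and $n$. Thus
$$\limsup_n\mathbb E\sup_{x\in T}g^\top x\le\sqrt{(t-\theta)G(\theta)}+\frac{C}{2sk}.$$
Since $t<\psi(\theta)$, this is below $\sqrt{1-\gamma}$ for large $k$. By Gordon's theorem, $\bar\lambda_k>t$ with probability tending to one. Hence $\bar\lambda_*\ge t$.

(iii) Put $\theta=\lambda_*$ and $t=\psi(\theta)$. Choose $\theta_1\in(\theta,\theta_\mu)$ and put $t_1=\psi(\theta_1)>t$. By Lemma 2.1 and (3), $\psi$ maps $(-\infty,\theta_1)$ onto $(-\infty,t_1)$ with an analytic inverse. This inverse extends $\omega$, because $\theta_1>-1$, and we denote it by $\omega$ as well.

Take $z$ from (i) and put $w=(Q_0-\theta)z$. Let $R_0$ be the projected resolvent of $Q_0$, and let $\mathcal A=\{a_1,\dots,a_m,z,w,\Delta z\}$. Convergence in probability is almost sure along a subsequence, and passing to subsequences does not change $\bar\lambda_*$. We may therefore fix an outcome for which:

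- the limits of Lemma 2.2 hold for $Q_0$ and $\mathcal A$;
- $\bar\lambda_k-\mathbb E\bar\lambda_k\to0$ for every $k$;
- $U^\top Q_0U\succeq t_1I$ for large $n$.

The last property follows from (ii), applied to $Q_0$ without constraints at a point of $(\theta_1,\theta_\mu)$.

Choose any $a\in\mathcal A$ for each $n$. By weak compactness of signed spectral measures, every subsequence has a further subsequence along which both
$$s\mapsto a^\top R_0(s)w\qquad\text{and}\qquad s\mapsto a^\top(Q_0-\omega(s))^{-1}w$$
converge to analytic functions on $(-\infty,t_1)$. The limits agree on $J$, and hence at $s=t$. Consequently $x=R_0(t)w\in\operatorname{Im}U$ satisfies
$$\max_{a\in\mathcal A}|a^\top x-a^\top z|\to0 .$$

In particular, $\|Ax\|_\infty\to0$ and $\|x\|\ge z^\top x\to1$. Moreover,
$$x^\top(Q_0-t)x=w^\top x=z^\top(Q_0-\theta)z+o(1),$$
$$x^\top\Delta x\ge2x^\top\Delta z-z^\top\Delta z=z^\top\Delta z+o(1).$$
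Subtracting gives $x^\top(Q-t)x\le z^\top(Q-\theta)z+o(1)\le o(1)$. The vector $x/\|x\|$ now shows that $\bar\lambda_k\le t+o(1)$ for every $k$. ∎

### 2.2 Subproblems with homogeneous concave models

The simplest case has $c=0$, $m=0$ and $Q=-M$ with $M\succeq0$, so that the optimal value is $-\|M\|_2$. Here there is an explicit estimator. For $\varepsilon>0$, put
$$\bar M=U^\top MU,\qquad t=(1+\varepsilon)\|\bar M\|_2,\qquad \hat\lambda=t+\frac{n-d}{\operatorname{tr}\,(t-\bar M)^{-1}}.$$

**Theorem 2.4.** *For every $\eta>0$ there is $\varepsilon=\varepsilon(\gamma,\eta)>0$ such that, for nonzero $M\succeq0$, with high probability*
$$\|M\|_2\le\hat\lambda\le(\kappa+\eta)\|M\|_2 .$$

*Proof.* By homogeneity, assume $\|M\|_2=1$, so that $\ell=1$, $L=0$ and $\lambda_*=-1$. It suffices to show that every sequence of such matrices has a subsequence along which the inequalities almost surely hold for large $n$. Let $z$ be a unit vector with $Mz=z$. Pass to a regular subsequence along which, almost surely, $\lambda_{\min}(\bar Q)\to\bar\lambda_*$ and the limits of Lemma 2.2 hold for $\mathcal A=\{z\}$. Fix such an outcome.

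For $\theta<-\kappa$, the number $y$ in Lemma 2.1 is at least $1+1/\theta>\rho$. Integrating the bound of that lemma gives
$$\psi(-\kappa)-\psi(-\kappa-\eta)\ge2\varepsilon$$
for some $\varepsilon>0$ depending only on $\gamma$ and $\eta$. We use this $\varepsilon$. Lemma 2.3(ii) gives $\bar\lambda_*\ge\psi(-\kappa)$. Since $M\succeq zz^\top$ and $\mathbb E\|U^\top z\|^2=d/n$, we also have $-1\le\bar\lambda_*\le-\gamma$. Therefore
$$-t\to s_0:=(1+\varepsilon)\bar\lambda_*,\qquad \psi(-\kappa-\eta)<s_0<\bar\lambda_* .$$

Every subsequence has a further subsequence along which $s-(n-d)/\operatorname{tr}R(s)$ and $z^\top R(s)z$ converge locally uniformly on $(-\infty,\bar\lambda_*)$. Call the limits $\hat\omega(s)$ and $\phi(s)$. Both are analytic, $\hat\omega$ is strictly increasing, $\phi\ge0$, and $\hat\lambda\to-\hat\omega(s_0)$.

On $J$, Lemma 2.2 gives $\hat\omega=\omega$ and $(-1-\hat\omega)\phi=1$. The second identity extends to all $s<\bar\lambda_*$, so $\hat\omega(s_0)<-1$. The first gives $\hat\omega(\psi(\theta))=\theta$ on $\omega(J)\subset(-\infty,-\kappa)$, and hence for all $\theta<-\kappa$. By monotonicity, $\hat\omega(s_0)>-\kappa-\eta$. Thus every limit point of $\hat\lambda$ lies in $(1,\kappa+\eta)$. ∎

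### 2.3 Subproblems with general models and linear constraints

Problem (1) may have a duality gap, so we compare instances by moving feasible points from one to the other. The next lemma shows that the value depends only on $b$, the numbers $a_i^\top Q^ja_{i'}$, and
$$\tau=\min\{\lambda_*,0\}.$$
Its proof combines an energy increment argument, as in [7], with a step to the boundary along a direction of least curvature, as in [12]. Tildes mark the objects belonging to a second instance.

**Lemma 2.5.** *Let $\mathcal T,\tilde{\mathcal T}\in\mathfrak C_n$ be regular sequences with the same $b$. Suppose that, for every integer $j\ge0$,*
$$\max_{0\le i,i'\le m}\big|a_i^\top Q^ja_{i'}-\tilde a_i^\top\tilde Q^j\tilde a_{i'}\big|\to0.\tag{6}$$
*Then $\limsup_n\big(\operatorname{val}(\tilde{\mathcal T})-\operatorname{val}(\mathcal T)\big)\le\max\{\tilde\tau-\tau,0\}$.*

*Proof.* Let $f$ and $\tilde f$ be the objectives, and let $x$ be optimal for $\mathcal T$. Consider the increasing family of compact convex sets
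$$K_N=\Big\{\sum_{j=0}^N\sum_{i=0}^m\nu_{ij}Q^ja_i:\ \sum_{i,j}|\nu_{ij}|\le N\Big\}.$$
Pass to a subsequence that realizes the upper limit and along which $\operatorname{dist}(x,K_N)^2\to\delta_N$ for every $N$. Fix $k$ and $\eta\in(0,r/2)$. Since $\delta_N$ is nonincreasing and nonnegative, we can choose $N$ with $\delta_N-\delta_{2N+1}\le\eta^2$.

Let $y$ be the point of $K_N$ nearest to $x$, and put $e=x-y$. Since $0\in K_N$, we have $e^\top y\ge0$, so $\|y\|^2+\|e\|^2\le1$. For $w\in\{a_0,\dots,a_m,Qy\}$ we have $\|w\|\le1$ and $y\pm\eta w\in K_{2N+1}$. Thus $\|e\mp\eta w\|^2\ge\|e\|^2-\eta^2-o(1)$, which gives
$$|e^\top w|\le\eta+o(1)$$
uniformly in $w$. In particular, $Ay\le b+\eta+o(1)$ componentwise.

Put $\tau_k=\min\{\lim_n\lambda_k,0\}$. Expanding $f(y+e)$ and using $e^\top Qe\ge\lambda_k\|e\|^2-k\|Ae\|_\infty$, we get
$$\operatorname{val}(\mathcal T)\ge f(y)+\tau_k(1-\|y\|^2)-(k+3)\eta-o(1).\tag{7}$$

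Form $\tilde y$ from $\tilde Q$ and the $\tilde a_i$ with the same coefficients $\nu_{ij}$ as $y$. By (6),
$$\|\tilde y\|^2=\|y\|^2+o(1),\qquad \tilde f(\tilde y)=f(y)+o(1),\qquad \|\tilde A\tilde y-Ay\|_\infty=o(1).$$
After rescaling by a factor $1-o(1)$, we may assume $\|\tilde y\|\le1$.

We next find $\tilde x$ in the unit ball such that, for large $n$,
$$\tilde f(\tilde x)\le f(y)+\tilde\tau(1-\|y\|^2)+o(1),\qquad \tilde A\tilde x\le b+2\eta.\tag{8}$$
If $\tilde\tau=0$, take $\tilde x=\tilde y$. Otherwise take $\tilde z$ from Lemma 2.3(i), and consider the quadratic polynomial
$$s\mapsto\tilde f(\tilde y+s\tilde z)+\tilde\tau\big(1-\|\tilde y+s\tilde z\|^2\big).$$
Its coefficient of $s^2$ is at most $o(1)$. The equation $\|\tilde y+s\tilde z\|=1$ has roots $s_-\le0\le s_+$ in $[-2,2]$, and the linear term of the polynomial is nonpositive at one of them. For this root, $\tilde x=\tilde y+s\tilde z$ satisfies (8).

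Finally we use fullness. The centre $x_0$ of a ball of radius $r$ inside the feasible set of $\tilde{\mathcal T}$ satisfies $\tilde Ax_0\le b-r$. Hence $(1-2\eta/r)\tilde x+(2\eta/r)x_0$ is feasible. It is within $4\eta/r$ of $\tilde x$, and $\tilde f$ is $3$-Lipschitz on the unit ball. By (7) and (8),
$$\limsup_n\big(\operatorname{val}(\tilde{\mathcal T})-\operatorname{val}(\mathcal T)\big)\le\max\{\tilde\tau-\tau_k,0\}+(k+3+12/r)\eta .$$
Let $\eta\to0$ and then $k\to\infty$. ∎

We can now prove the upper bound.

**Theorem 2.6.** *There are estimators $\hat v$, depending only on the data (2) and the class $\mathfrak C_n$, such that for every $\eta>0$,*
$$\sup_{\mathcal T\in\mathfrak C_n}\operatorname{Prob}\big[\,|\hat v-\operatorname{val}(\mathcal T)|>e^*+\eta\,\big]\to0 .$$

*Proof.* From (2), form the statistic
$$\Phi(\mathcal T)=\Big(\big(a_i^\top R(t)a_j\big)_{t\in J,\ 0\le i,j\le m},\ \ \big(\tfrac1n\operatorname{tr}R(t)\big)_{t\in J},\ \ (\bar\lambda_k)_{k\ge1}\Big).$$
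Its norm is the sum of the supremum norms of the first two parts and the weighted norm $\sum_k2^{-k}|\cdot|$ of the third.

Along any regular sequence, $\mathbb E\|\Phi-\mathbb E\Phi\|\to0$. For the first two parts this follows from Lemma 2.2 and boundedness, and for the third from concentration. Since every sequence has a regular subsequence, there are positive $\varepsilon_n\to0$ with
$$\sup_{\mathcal T\in\mathfrak C_n}\mathbb E\|\Phi(\mathcal T)-\mathbb E\Phi(\mathcal T)\|\le\varepsilon_n^2 .$$

Say that $\tilde{\mathcal T}\in\mathfrak C_n$ *fits* the data if it has the observed $b$ and $\mathbb E\Phi(\tilde{\mathcal T})$ is at distance less than $\varepsilon_n$ from the observed $\Phi$. Let $\hat v$ be the midpoint of the infimum and supremum of the optimal values of all fitting instances, or $0$ if none fits. The infimum and supremum are semicontinuous in $\Phi$, so $\hat v$ is measurable. By Markov's inequality, the true instance fits with probability at least $1-\varepsilon_n$.

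It remains to show that two sequences with the same $b$ and $\|\mathbb E\Phi(\mathcal T)-\mathbb E\Phi(\tilde{\mathcal T})\|\to0$ satisfy
$$\limsup_n\big(\operatorname{val}(\tilde{\mathcal T})-\operatorname{val}(\mathcal T)\big)\le2e^* .$$
We may assume that both are regular. By the third part of $\Phi$, they have the same $\bar\lambda_*$. By the second part and Lemma 2.2, they have the same $\omega$ on $J$, and hence the same $G$ on $\omega(J)$.

The functions $\lambda\mapsto1/(\lambda-\theta)$ with $\theta\in\omega(J)$ span a dense subspace of $C[-1,1]$, because a signed measure annihilating them has vanishing Stieltjes transform. It follows that $\mu=\tilde\mu$. Approximating $\lambda^j$ in this span and using the first part of $\Phi$ with Lemma 2.2, we also obtain (6).

By Lemma 2.5, it suffices to prove $\tilde\tau-\tau\le2e^*$, and we may assume $\lambda_*<\tilde\lambda_*$. Suppose that $\lambda_*<\theta_\mu$, and choose $\theta$ with $\lambda_*<\theta<\min\{\theta_\mu,\tilde\lambda_*\}$. Apply Lemma 2.3(iii) to the first sequence and Lemma 2.3(ii) to the second. With Lemma 2.1, this gives
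$$\bar\lambda_*\le\psi(\lambda_*)<\psi(\theta)\le\bar\lambda_*,$$
a contradiction. Hence $\lambda_*\ge\theta_\mu$, which means $\beta-\lambda_*\le\rho(L-\lambda_*)$. Since $\tilde\lambda_*\le\beta$,
$$\tilde\tau-\tau\le\tilde\lambda_*-\lambda_*\le\rho(L+\ell).$$
Also $\tilde\tau-\tau\le\ell$, since both numbers lie in $[-\ell,0]$. ∎

The fullness assumption cannot be dropped, even for linear models. Take $Q=0$, a unit vector $c$, and the constraints $\pm a_i^\top x\le0$, where $a_1,\dots,a_n$ are independent uniform unit vectors in $c^\perp$. The value is $-1$. Replacing $a_n$ by $(a_n+\varepsilon c)/\sqrt{1+\varepsilon^2}$ almost surely changes the value to $0$. For $d\le n-2$ and almost every $P$, the vector $Pa_n$ has a density, so the two laws of (2) approach each other in total variation as $\varepsilon\to0$. No error below $1/2$ can then be guaranteed.

### 2.4 Subproblems that cannot be told apart

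Equality in the Kantorovich inequality requires a distribution on two points. This suggests hiding an eigenvalue above an orthogonal projector of a particular rank. Put
$$\sigma=\sqrt\gamma,\qquad p=\Big\lfloor\frac{1-\sigma}2\,n\Big\rfloor,\qquad N=n-d-p-1,$$
so that $N/n\to(1-\sigma)(1+2\sigma)/2>0$.

Let $Z$ be a $d\times p$ block of a uniformly random $n\times n$ orthogonal matrix. Its density is proportional to $\det(I-Z^\top Z)^{N/2}$ on the set $Z^\top Z\prec I$ [6, Chapter 7]. Fix $h>0$. Let $\mathbb P_0$ be the law of $Y=Z$. For a unit vector $v\in\mathbb R^p$, let $\mathbb P_v$ be the law of $Y=Z(I+hvv^\top)^{1/2}$. Let $\mathbb P_1$ be the average of $\mathbb P_v$ over uniform $v$.

**Lemma 2.7.** *If $1+h<\kappa$, there is a constant $C$ such that, uniformly over events $\mathcal E$,*
$$\mathbb P_1(\mathcal E)\le C\sqrt{\mathbb P_0(\mathcal E)}+o(1).$$

*Proof.* On $\Omega=\{Y^\top Y\prec I\}$, put
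$$F=(I-Y^\top Y)^{-1}-I,\qquad x_v=v^\top Fv,\qquad s_v=\frac{x_v}{1+x_v}.$$
A change of variables and the matrix determinant lemma show that, on $\Omega$, the density of $\mathbb P_v$ relative to $\mathbb P_0$ is
$$\Lambda_v=(1+h)^{-(d+N)/2}(1+h+hx_v)^{N/2}.$$
It depends on $Y$ only through $x_v$. We will truncate it and bound the second moment of its average over $v$.

*Marginal laws.* For $j\in\{1,2\}$, write $Z=[Z_1\ Z_2]$, where $Z_1$ has $j$ columns, and put $X=(I-Z_2Z_2^\top)^{-1/2}Z_1$. The Schur complement of $I-Z_2^\top Z_2$ in $I-Z^\top Z$ is $I-X^\top X$. Hence $X$ has density proportional to $\det(I-X^\top X)^{N/2}$, and $X^\top X$ has a matrix beta law.

Under $\mathbb P_0$, the leading $j\times j$ block of $F$ is $(I-X^\top X)^{-1}-I$, which has a matrix beta law of the second kind [10, Chapter 5]. With $\alpha=d/2$ and $\nu=(N+3)/2$, its densities for $j=1$ and $j=2$ are
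$$c_1\,x^{\alpha-1}(1+x)^{-\alpha-\nu+1/2}\qquad\text{and}\qquad c_2\det(H)^{\alpha-3/2}\det(I+H)^{-\alpha-\nu},\tag{9}$$
where
$$\frac{c_2}{c_1^2}=\frac1{\sqrt\pi}\,\frac{\Gamma(\alpha+\nu)}{\Gamma(\alpha+\nu-\frac12)}\,\frac{\Gamma(\alpha)}{\Gamma(\alpha-\frac12)}\,\frac{\Gamma(\nu-\frac12)}{\Gamma(\nu)}=O(\sqrt n).$$

*Truncation.* Take $j=1$ and, by rotation invariance, let $v$ be the first coordinate vector. Passing from $Z$ to $Y$ multiplies $X$ by $\sqrt{1+h}$. Thus, under $\mathbb P_v$, we have $Y\in\Omega$ whenever $(1+h)\|X\|^2<1$, and then $s_v=(1+h)\|X\|^2$.

The variable $\|X\|^2$ has law $\mathrm{Beta}(d/2,N/2+1)$ and tends in probability to $2\gamma/(1+\sigma)=\sigma/\kappa$. By hypothesis, we can fix $s_1$ with
$$\gamma<(1+h)\sigma/\kappa<s_1<\sigma .$$
Let $\mathcal G_v=\Omega\cap\{\gamma\le s_v\le s_1\}$ and $\Lambda=\mathbb E_v[\Lambda_v\mathbf 1_{\mathcal G_v}]$. Then $\mathbb P_v(\mathcal G_v)\to1$, so
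$$\mathbb P_1(\mathcal E)\le\mathbb E_0[\Lambda\mathbf 1_{\mathcal E}]+o(1).$$
By the Cauchy–Schwarz inequality, it remains to show that $\mathbb E_0\Lambda^2=O(1)$.

*Second moment.* Let $v,v'$ be unit vectors with inner product $t\in(-1,1)$ and Gram matrix $\Sigma$. By (9) and rotation invariance, $H=[v\ v']^\top F[v\ v']$ has density
$$c_2(1-t^2)^\nu\det(H)^{\alpha-3/2}\det(\Sigma+H)^{-\alpha-\nu}.$$
Write its diagonal entries as $x,x'$ and its off-diagonal entry as $u\sqrt{xx'}$. Put $s=x/(1+x)$, $s'=x'/(1+x')$ and
$$w=\sqrt{(1-s)(1-s')}\;t+\sqrt{ss'}\;u .$$
Then $\det H=xx'(1-u^2)$ and $\det(\Sigma+H)=(1+x)(1+x')(1-w^2)$. Let $K_t(x,x')$ be the joint density of $(x_v,x_{v'})$ divided by the product of its marginal densities. We obtain
$$K_t(x,x')\le O(\sqrt n)\int_{-1}^1(1-t^2)^\nu(1-u^2)^{\alpha-3/2}(1-w^2)^{-\alpha-\nu}\,du .$$
For independent uniform $v,v'$, the density of $t$ is $O(\sqrt n)(1-t^2)^{(p-3)/2}$. Therefore
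$$\mathbb E_tK_t(x,x')\le O(n)\int_{-1}^1\!\int_{-1}^1\frac{(1-t^2)^{(n-d-1)/2}(1-u^2)^{(d-3)/2}}{(1-w^2)^{\alpha+\nu}}\,du\,dt.\tag{10}$$

Suppose that $s,s'\in[\gamma,s_1]$. Then
$$\frac{(1-s)(1-s')}{1-\gamma}+\frac{ss'}\gamma=1+\frac{(s-\gamma)(s'-\gamma)}{\gamma(1-\gamma)}\le\chi:=1+\frac{(s_1-\gamma)^2}{\gamma(1-\gamma)}<1+\rho,$$
where the last inequality uses $s_1<\sigma$. The two coefficients in $w$ sum to at most one. Jensen's inequality followed by the Cauchy–Schwarz inequality thus gives, for every $k\ge1$,
$$w^{2k}\le\Big(\sqrt{(1-s)(1-s')}\,|t|^k+\sqrt{ss'}\,|u|^k\Big)^2\le\chi\big((1-\gamma)t^{2k}+\gamma u^{2k}\big).$$
Dividing by $k$, summing and exponentiating yields
$$(1-w^2)^{-1}\le(1-t^2)^{-\chi(1-\gamma)}(1-u^2)^{-\chi\gamma}.$$

Now $2(\alpha+\nu)/n\to(1+\sigma)/2=1/(1+\rho)$, and $\chi<1+\rho$. For some $\delta>0$ and large $n$, the integrand in (10) is therefore at most $[(1-t^2)(1-u^2)]^{\delta n}$. The integral is $O(1/n)$, so $\mathbb E_tK_t(x,x')=O(1)$ uniformly for $s,s'\in[\gamma,s_1]$.

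Finally, let $\zeta$ be the law of $x_v$ under $\mathbb P_0$, weighted by $\Lambda_v\mathbf 1_{\mathcal G_v}$. It does not depend on $v$, has mass at most one, and is supported where $s\in[\gamma,s_1]$. Hence
$$\mathbb E_0\Lambda^2=\iint\mathbb E_tK_t(x,x')\,d\zeta(x)\,d\zeta(x')=O(1).\qquad∎$$

It follows that the constants in Theorems 2.4 and 2.6 cannot be improved.

**Theorem 2.8.** *Let $P\in\mathbb R^{d\times n}$ have any distribution independent of the instance, and allow randomized estimators.*

(i) *If $0\le e<e^*$, then all estimators $\hat v$ based on (2) satisfy*
$$\liminf_n\sup_{\mathcal T\in\mathfrak C_n}\operatorname{Prob}\big[\,|\hat v-\operatorname{val}(\mathcal T)|>e\,\big]>0 .$$
*This holds already for instances with $c=0$ and only redundant linear constraints.*

(ii) *If $1\le\kappa_0<\kappa$, then no estimator $\hat\lambda$ based on $(P,PMP^\top)$ satisfies $\|M\|_2\le\hat\lambda\le\kappa_0\|M\|_2$ with high probability over all $M\succeq0$.*

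*Proof.* Take $1<1+h<\kappa$. Let $V$ be a uniformly random $n\times p$ matrix with orthonormal columns, and let $v$ be an independent uniform unit vector. Put
$$M_0=VV^\top,\qquad M_1=V(I+hvv^\top)V^\top .$$
Their norms are $1$ and $1+h$.

Condition on $P$ and on the estimator's own randomness. Write $P=BU^\top$, where $U$ has $d$ orthonormal columns. Then $U^\top V$ has the law of $Z$, so $PM_iP^\top$ has the law of $BYY^\top B^\top$ under $\mathbb P_i$. Apply Lemma 2.7 and average over the conditioning, using concavity of the square root. We find that an event determined by the data cannot, along any subsequence, have probability tending to $0$ under $M_0$ and to $1$ under $M_1$.

For (ii), choose $1+h>\kappa_0$. If the estimator succeeded, $\{\hat\lambda>\kappa_0\}$ would be such an event.

For (i), take $c=0$, a fixed $A$, all $b_j=1$, and
$$Q_i=LI-\frac{L+\ell}{1+h}M_i\qquad(i=0,1).$$
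These instances belong to $\mathfrak C_n$. Their optimal values are
$$v_0=\min\Big\{0,\ -\ell+(L+\ell)\frac h{1+h}\Big\},\qquad v_1=-\ell .$$
As $1+h\uparrow\kappa$, we have $h/(1+h)\uparrow\rho$, and so $v_0-v_1\to2e^*$. Choose $h$ with $v_0-v_1>2e$. If the worst-case failure probability tended to zero along a subsequence, then $\{|\hat v-v_1|\le e\}$ would be an event of the excluded kind. ∎

## Conclusion

A projection to $\gamma n$ dimensions determines the optimal value of a TR subproblem of fixed fullness to within $e^*$, and no better. The loss comes entirely from negative curvature hidden near the bulk of the spectrum.

These thresholds are asymptotic and concern guarantees whose probability tends to one. We have not determined the optimal expected error or a rate of convergence. The estimator of Theorem 2.4 needs only the eigenvalues of a $d\times d$ matrix, but that of Theorem 2.6 searches over all instances, and we make no claim about its running time. It would be useful to know whether the same accuracy can be reached by solving a single corrected subproblem of dimension $O(d)$.
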